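# POTENTIAL-REDUCTION ITERATES CAN FAIL TO CONVERGE ON CONVEX QUADRATIC PROGRAMS WITH MULTIPLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Primal-dual potential reduction drives the duality gap of a convex quadratic program to zero. We ask whether the iterates themselves converge, assuming only a strictly feasible primal-dual point. Consider the Kojima–Mizuno–Yoshise algorithm with exact line search and weight $N+\sqrt N$, where the number $N$ of complementary pairs is large. We prove that *every* problem whose primal-dual solution set has dimension at least three has starting points from which the iterates oscillate between two solutions. On an explicit linear program, convergence fails from an open set of starting points. For the Armijo version of Liang, Ma and Qian, every constant positive centering parameter admits a nonconvergent run on some linear program. Without centering, the iterates converge for arbitrary interior steps. Strict complementarity is not assumed.

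**Key words:** potential reduction, convex quadratic programming, convergence of iterates, exact line search, degeneracy

## INTRODUCTION

Our subject is the convex quadratic program

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax\le b,\ x\ge0, \tag{1}$$

where $A$ is $m\times n$ and $Q$ is symmetric positive semidefinite. Put $N=n+m$. We assume throughout that a strictly feasible primal-dual point exists. A *solution* means a minimizer together with its multipliers.

Potential-reduction methods take Newton steps that decrease the potential of Tanabe (1988) and Todd and Ye (1990). Kojima, Mizuno and Yoshise (1991) obtained an $O(\sqrt N L)$ iteration bound with potential weight $\gamma=N+\sqrt N$. With exact line search, their algorithm is the textbook member of the family (Wright, 1997, Ch. 4). Monteiro (1994) used Armijo's rule, and Liang, Ma and Qian (2001) applied such a method to (1). Their theorem says that the iterates are bounded and that all accumulation points are solutions. It does not say whether there is only one accumulation point.

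Convergence of the whole sequence is known for some other methods. Tapia, Zhang and Ye (1995) proved it for linear programming when, among other conditions, the centering parameter tends to zero fast enough. Bonnans and Gonzaga (1996) and Gonzaga and Tapia (1997) treated path-following methods under strict complementarity. Tütüncü (2001) proved it for a potential-reduction method for linear programming with a different search direction. We know of no earlier answer for the standard direction with a line search on the potential. The closest negative results known to us are the oscillating dual estimates of primal affine scaling (Hall and Vanderbei, 1993) and the zigzag of steepest-descent directions (Akaike, 1959). In both, the iterates still converge.

We prove the following.

- **Exact line search.** For large $N$, the Kojima–Mizuno–Yoshise algorithm with $\gamma=N+\sqrt N$ has a nonconvergent run on every problem whose solution set has dimension at least three (Theorem 2). On one simple linear program, an open set of starting points gives such runs (Theorem 4).
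- **Armijo's rule, fixed problem.** The iterates converge for all admissible parameters and starting points if and only if the solution is unique (Theorem 2).
- **Armijo's rule, fixed parameters.** With a constant centering parameter $\sigma$, the iterates converge for all problems and starting points if and only if $\sigma=0$ (Theorems 1 and 3). The counterexample covers the published settings of Liang et al.

Below, $e$ is the vector of ones, $\circ$ is the componentwise product, and norms are Euclidean. Auxiliary symbols are local to the proof in which they appear.

## THE POTENTIAL-REDUCTION INTERIOR-POINT ALGORITHM

Let $y$ be the multiplier of $Ax\le b$, and put

$$z=\begin{pmatrix}x\\y\end{pmatrix},\quad M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\b\end{pmatrix},\quad w=Mz+q .$$

The gap is $g=z^Tw$, and $\mu=g/N$. The solution set is $S=\{z: z,w\ge0,\ g=0\}$. The set $\Omega^0=\{z:z,w>0\}$ is nonempty by assumption. For $\gamma=N+\nu$ with $\nu>0$, the potential is

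$$p(z)=\gamma\log g-\sum_i\log(z_iw_i)\ \ge\ \nu\log g .$$

The search direction solves

$$w\circ\Delta z+z\circ\Delta w=\sigma\mu e-z\circ w,\qquad \Delta w=M\Delta z. \tag{2}$$

**ALGORITHM PR**

1. Fix $\gamma>N$, $\bar\sigma<1$ and $z^0\in\Omega^0$.
2. At $z^k$, solve (2) with some $\sigma=\sigma_k\in[0,\bar\sigma]$.
3. Put $z^{k+1}=z^k+\alpha_k\Delta z\in\Omega^0$ and return to Step 2.

We consider two rules for the step.

**Rule A** (Liang et al.). Fix $a,\rho\in(0,1)$ and $\beta>0$. Take the first $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ that stays in $\Omega^0$ and satisfies

$$p(z^k+\alpha\Delta z)-p(z^k)\le-a\alpha(1-\sigma_k)\nu. \tag{3}$$

**Rule E** (exact line search). Put $\sigma_k=N/\gamma$ and take a global minimizer of $p$ on the feasible part of the ray. A minimizer will exist in all the runs we construct.

We use two facts from Liang et al. (2001, Theorems 2 and 3). The direction (2) is a descent direction for $p$. Under Rule A, the iterates are bounded and all their accumulation points lie in $S$.

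Since $h^TMh\ge0$ for all $h$, any two feasible points satisfy

$$z^Tw'+w^Tz'\le g(z)+g(z'). \tag{4}$$

Taking $z'\in\Omega^0$ shows that the feasible points with $g\le G$ form a bounded set.

Call a subspace of $R^l\times R^l$ *monotone* if $h^Tk\ge0$ for all its elements $(h,k)$. The graph $K=\{(h,Mh)\}$ is monotone and has dimension $N$. The next lemma is standard.

**Lemma 1** Let $K'\subset R^l\times R^l$ be monotone and let $z,w>0$.

(i) If $(h,k)\in K'$ and $f=w\circ h+z\circ k$, then
$$\sum_i\Big(\frac{w_i}{z_i}h_i^2+\frac{z_i}{w_i}k_i^2\Big)\le\sum_i\frac{f_i^2}{z_iw_i}.$$
Hence $\dim K'\le l$, and $(h,k)\mapsto f$ is a bijection when $\dim K'=l$.

(ii) If $(h,k)\in K'$ and $h^Tk=0$, then $h^Tk'+k^Th'=0$ for all $(h',k')\in K'$.

**Proof** In (i), the right side exceeds the left by $2h^Tk$. Part (ii) is the Cauchy–Schwarz inequality for a semidefinite form. ∎

## CONVERGENCE

We first bound the uncentered direction without any centrality assumption. The proof by contradiction follows a pattern used by Tseng and Luo (1992) for primal affine scaling in linear programming.

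**Lemma 2** For each $G>0$ there is $C$ such that the solution of (2) with $\sigma=0$ satisfies $\|\Delta z\|\le C\sqrt g$ whenever $z\in\Omega^0$ and $g\le G$.

**Proof** Since $\Delta z_i/z_i+\Delta w_i/w_i=-1$, we have

$$0\le\Delta z^T\Delta w\le g/4. \tag{5}$$

Summing (2) gives $q^T\Delta z=-g-z^T(M+M^T)\Delta z$. By (5), Cauchy–Schwarz and the boundedness of $z$, this is $O(\sqrt g)$. Lemma 1(i) gives $\min(|\Delta z_i|,|\Delta w_i|)\le\sqrt g$ for each $i$.

Suppose that $\|\Delta z\|/\sqrt g\to\infty$ along a sequence of points. Pass to a subsequence on which each component of $\Delta=(\Delta z,\Delta w)$, divided by $\sqrt g$, is either bounded or tends to infinity in modulus. Let $U$ be the set of components of the second kind. It is nonempty and contains at most one member of each pair.

Let $\Lambda$ be the linear map that sends $(h,k)\in K$ to its components outside $U$ together with $q^Th$. Then $\Lambda\Delta=O(\sqrt g)$, so there is $\hat\Delta\in K$ with $\Lambda\hat\Delta=\Lambda\Delta$ and $\hat\Delta=O(\sqrt g)$.

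The vector $(h,k)=\Delta-\hat\Delta$ is supported on $U$, and $h^Tk=q^Th=0$. Apply Lemma 1(ii) to $\Delta$ and to $(z,Mz)$. This gives
$$h^T\Delta w+k^T\Delta z=0,\qquad h^Tw+k^Tz=0.$$
Multiplying row $i$ of (2) by $h_i/z_i+k_i/w_i$ and summing, we obtain
$$\sum_i\frac{w_i}{z_i}h_i\Delta z_i+\sum_i\frac{z_i}{w_i}k_i\Delta w_i=0.$$
But on $U$, the components of $(h,k)$ and $\Delta$ eventually have the same nonzero signs. This is a contradiction. ∎

**Theorem 1** We have $\sum_k\|z^{k+1}-z^k\|<\infty$ in each of the following cases.

(a) All $\sigma_k$ are zero, and the $\alpha_k$ are any positive steps that keep the iterates in $\Omega^0$.

(b) Rule A is used and $\sigma_k=O(g(z^k)^{\nu+1/2})$.

Under Rule A, the limit is a solution.

**Proof** Write $g_k=g(z^k)$.

(a) Positivity and $\Delta z_i/z_i+\Delta w_i/w_i=-1$ force $\alpha_k<2$. By (5), $g_{k+1}\le(1-\alpha_k/2)^2g_k$. Lemma 2 then gives
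$$\|z^{k+1}-z^k\|\le C\alpha_k\sqrt{g_k}\le2C(\sqrt{g_k}-\sqrt{g_{k+1}}).$$

(b) Put $T_k=\sum_{j<k}\alpha_j$. By (3) and $p\ge\nu\log g$, we have $g_k=O(\exp(-a(1-\bar\sigma)T_k))$. Since $\alpha_k\le\beta$, it follows that $\sum\alpha_k\sqrt{g_k}<\infty$.

From $p\le p(z^0)$ and $z_iw_i\le g$ we get $\min_iz_iw_i\ge\exp(-p(z^0))g^{\nu+1}$. By Lemma 1(i), the part $h$ of $\Delta z$ due to the term $\sigma\mu e$ satisfies
$$|h_i|/z_i\le\sqrt N\sigma\mu/\min_jz_jw_j=O(\sqrt g).$$
Together with Lemma 2, this gives $\Delta z=O(\sqrt{g_k})$. ∎

## NONCONVERGENCE

For the main theorem we rescale the problem near $S$. We find an exact cycle in the limit of this rescaling and then lift it to a run on the original problem. The lifting uses the classical Lyapunov–Perron argument.

**Lemma 3** Let $F$ be a $C^1$ map near $0\in R^d$, with $F(0)=0$ and $F_1(x)=\vartheta x_1$, where $0<\vartheta<1$. Every neighborhood of $0$ contains a forward orbit that has $x_1>0$ and tends to $0$.

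**Proof** Write $F(x)=Bx+R(x)$ with $B=F'(0)$. Choose $\varrho\in(\vartheta,1)$ that is not the modulus of an eigenvalue of $B$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the inside and outside of the circle of radius $\varrho$.

The first coordinate is a left eigenvector with eigenvalue $\vartheta$, so it vanishes on the range of $\Pi_+$. Hence the range of $\Pi_-$ contains arbitrarily small vectors $h$ with $h_1>0$. Consider
$$x^k=B^kh+\sum_{i<k}B^{k-1-i}\Pi_-R(x^i)-\sum_{i\ge k}B^{k-1-i}\Pi_+R(x^i).$$
The Lipschitz constant of $R$ tends to zero at the origin. So for small $h$, the right side is a contraction of a small ball in the norm $\sup_k\varrho^{-k}\|x^k\|$. Its fixed point is an orbit of $F$ with $x^0_1=h_1$. ∎

By (4), $z\circ w'=0$ for all $z,z'\in S$. Thus at most one member of each pair $(z_i,w_i)$ is positive somewhere on $S$. If there is such a member, call it $u_i$ and call its partner $v_i$. Otherwise call the pair $(r_i,s_i)$. Let there be $N_1$ pairs of the first kind and $N_2$ of the second. We write points as $\zeta=(u,r,s,v)$.

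Put $L=\{h:(h,0,0,0)\in K\}$. Then $S$ consists of the points $(u,0,0,0)$ with $u\ge0$ in a translate of $L$. It is compact and has a point with $u>0$, so $\dim L=\dim S$.

Let $u^*$ maximize $\sum\log u_i$ on $S$, and replace $(u_i,v_i)$ by $(u_i/u_i^*,u_i^*v_i)$. This changes neither (2) nor $p$. We may therefore assume that $u^*=e$, and hence that $L\perp e$.

Define $D_\varepsilon(u,r,s,v)=(u,\varepsilon r,\varepsilon s,\varepsilon^2v)$. This is the usual scaling for degenerate central paths (Stoer and Wechs, 1998).

**Lemma 4** The subspaces $K_\varepsilon=D_\varepsilon^{-1}K$ extend smoothly to $\varepsilon=0$, with a monotone $N$-dimensional limit
$$K_0=\{(h,r,s,v):h\in L,\ (r,s)\in E,\ v\in L^\perp\}.$$
The subspace $E$ contains a point $(r^*,s^*)>0$ with $r^*\circ s^*=e$.

**Proof** Extend a basis of $K\cap\{r=s=0,\ v=0\}$ to a basis of $K\cap\{v=0\}$, and then to a basis of $K$. The three groups of vectors give a basis of $K_\varepsilon$ of the form
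$$(h,0,0,0),\qquad(\varepsilon h,r,s,0),\qquad(\varepsilon^2h,\varepsilon r,\varepsilon s,v).$$
At $\varepsilon=0$ these vectors remain independent. They span a direct sum $L\oplus E\oplus W$, which is monotone by continuity. Therefore $L\perp W$ and $\dim E\le N_2$. Counting dimensions gives $W=L^\perp$ and $\dim E=N_2$.

Let $N_2>0$, and suppose that $E$ has no positive vector. By separation there is a nonzero $(\bar r,\bar s)\ge0$ with $\bar s^Tr+\bar r^Ts=0$ on $E$. Adjoining $(\bar r,\bar s)$ to $E$ preserves monotonicity. By Lemma 1(i), it follows that $(\bar r,\bar s)\in E$, and so $\bar r^T\bar s=0$.

Choose $h$ with $(h,\bar r,\bar s,0)\in K$. For small $t>0$, the point $(e+th,t\bar r,t\bar s,0)$ is a solution. This is impossible, since $r$ and $s$ vanish on $S$.

Now minimize $r^Ts-\sum\log(r_is_i)$ over the positive part of $E$. The level sets are compact, by the analogue of (4). The derivative of $r\circ s$ is onto, by Lemma 1(i). So a minimizer has $r\circ s=e$. ∎

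**Theorem 2** There is an absolute constant $c_0>0$ such that the following holds for every problem (1) with $\Omega^0\ne\emptyset$. In each of the two cases below, some $z^0\in\Omega^0$ gives a run in which $z^{2k}$ and $z^{2k+1}$ converge to two different solutions.

(a) Rule E is used, $\dim S\ge3$, and $0<\gamma-N\le c_0N/\log N$. This includes $\gamma=N+\sqrt N$ for all large $N$.

(b) Rule A is used, $\dim S\ge1$, and $\sigma_k=\sigma\in(2/3,1)$. The parameters $\gamma,a,\rho$ are arbitrary, and $\beta\in(2,3)$ is suitably chosen.

**Proof** *Step 1: a cycle of the limit problem.* In both cases $\sigma\in(2/3,1)$, provided $c_0$ is small. For $\ell\in[0,1]$ put
$$\lambda=1-\ell,\quad\alpha=3-\lambda^2=2+2\ell-\ell^2,\quad\pi_1=\frac{\alpha\sigma}2,\quad\pi_2=\frac{\alpha\sigma}{2-\ell^2}.$$
The sum $N_1\pi_1+N_2\pi_2$ equals $\sigma N$ at $\ell=0$ and is at least $3\sigma N/2$ at $\ell=1$. Fix $\ell\in(0,1)$ at which it equals $N$. Then $\pi_1\le1\le\pi_2$.

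For $\xi\in L$ with all $|\xi_i|<1$, define
$$\zeta^\pm=(e\pm\xi,\ \sqrt{\pi_2}\,r^*,\ \sqrt{\pi_2}\,s^*,\ \pi_1e).$$
These are positive points of $(e,0,0,0)+K_0$ with $\mu=1$. We have the identities
$$\pi_1\big(\mp2\xi-(1-\lambda^2)(e\pm\xi)\big)=\alpha\big(\sigma e-\pi_1(e\pm\xi)\big),\qquad-2\ell\pi_2=\alpha(\sigma-\pi_2).$$
They show that the Newton direction $\Delta\in K_0$ at $\zeta^\pm$, which is unique by Lemma 1, satisfies

$$\zeta^\pm+\alpha\Delta=D_\lambda\zeta^\mp. \tag{6}$$

*Step 2: Rule A selects this step.* Take $\beta=\alpha$. Since $\pi_2\ge1$, we have $\alpha(1-\sigma)\le2\ell$. As $\xi\to0$, the change of $p$ in (6) tends to
$$2\nu\log\lambda<-2\nu\ell\le-\nu\alpha(1-\sigma).$$
So for a small $\xi\ne0$, inequality (3) holds strictly at both points.

*Step 3: the choice of $\xi$ for Rule E.* Here $1/\sigma=1+\nu/N$. The inequalities $\pi_1\le1\le\pi_2$ become
$$\ell-\ell^2/2\le\nu/N\le\ell/(1-\ell^2/2).$$
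Thus $\ell\le2\nu/N$ is small and $\nu=N\ell(1+O(\ell))$. All implied constants in Steps 3 and 4 are absolute.

After a step $\tau\alpha$ from $\zeta^\pm$, the gap is
$$G=N_1\pi_1Y+N_2\pi_2Z^2,\qquad Y=1-\tau(1-\lambda^2),\quad Z=1-\tau\ell.$$
Put $t=2\tau-1$. Up to a constant, the potential along the ray from $\zeta^+$ is $P(\tau)=H(\tau)+\varphi(t)$, where
$$\varphi(t)=-\sum_i\log(1-t\xi_i),\qquad H=\nu\log G+\Gamma(\chi),$$
$$\chi=\log\frac{\pi_2Z^2}{\pi_1Y},\qquad\Gamma(\chi)=N\log\frac{N_1+N_2\exp\chi}N-N_2\chi.$$
For $\zeta^-$, replace $\xi$ by $-\xi$. The function $H$ does not depend on $\xi$.

We have $\Gamma(0)=\Gamma'(0)=0$ and $0\le\Gamma''\le N/4$. Also $Z^2-Y=\tau(\tau-1)\ell^2$. On $0\le\tau\le3$, therefore, $\chi$ and its first two derivatives are $O(\ell^2)$. So $\Gamma(\chi)$ and its first two derivatives in $\tau$ are $O(N\ell^4)$. Consequently

$$\theta:=-\tfrac12H'(1)=N\ell^2(1+O(\ell)),\qquad H''=O(\theta\ell)\ \text{ on }[0,3]. \tag{7}$$

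Let $h\in L$ be a unit vector. Since $e^Th=0$, the sum $\sum th_i/(1-th_i)$ increases from $0$ to $\infty$ on $0\le t<1/\max h_i$. It equals $\theta$ at a unique point $t(h)$, which depends continuously on $h$.

Apply the Borsuk–Ulam theorem to the odd map $h\mapsto(t(h)-t(-h),h_1)$ on a two-dimensional sphere in $L$. At a zero of this map, $\xi=t(h)h\ne0$ satisfies

$$|\xi_i|<1,\qquad\xi_1=0,\qquad\sum_i\frac{\xi_i}{1-\xi_i}=\sum_i\frac{-\xi_i}{1+\xi_i}=\theta. \tag{8}$$

These conditions are symmetric in $\pm\xi$, so it is enough to study the ray from $\zeta^+$.

*Step 4: $\tau=1$ is the unique global minimizer.* We first show that

$$G\ge1/9\quad\text{on the closed feasible segment.} \tag{9}$$

If $N_2\ge1$, then $Y\ge0$ gives $Z\ge\lambda/(1+\lambda)\ge1/3$, and (9) follows.

If $N_2=0$, put $\omega=\nu/N$ and $\bar\omega=\omega/(1-\omega)$. Then $\pi_1=1$ and $1-\lambda^2=2\omega$, so
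$$G=N(1-\omega)(1-\bar\omega t),\qquad\theta=\frac{N\omega^2}{1-2\omega},\qquad\bar\omega^2=\frac\theta{N+\theta}.$$
By (8) and $e^T\xi=0$, the sums $\sum\xi_i^j/(1-\xi_i^2)$ for $j=0,1,2,3$ are $N+\theta,\ 0,\ \theta,\ 0$. With $\hat\xi=\max\xi_i$, it follows that
$$\hat\xi^3(N+\theta)-\hat\xi\theta=\sum_i\frac{(\hat\xi-\xi_i)(\hat\xi+\xi_i)^2}{1-\xi_i^2}\ge\hat\xi^3,$$
where the inequality keeps only the term $i=1$. Hence $(\bar\omega/\hat\xi)^2\le1-1/(N+\theta)$. Feasibility requires $t\le1/\hat\xi$, so $G\ge N(1-\omega)/(2N+2\theta)\ge1/9$. This proves (9).

Next, $\varphi'(t)=t\psi(t)$, where $\psi(t)=\sum\xi_i^2/(1-t\xi_i)$ is positive and convex. By (8), $\psi(\pm1)=\theta$. Therefore $\psi\le\theta$ on $[-1,1]$, and $\psi\ge\theta$ for feasible $t\ge1$.

Combining this with (7) gives $P'(1)=0$ and
$$\frac{P'(\tau)}{\tau-1}\ge\theta(4-O(\ell))\quad\text{for feasible }\tau\in[\tfrac12,3],\ \tau\ne1.$$
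On $[0,\frac12]$ we have $P'\le H'<0$. Thus $\tau=1$ is the unique minimizer among feasible $\tau\le3$, and $P''(1)>0$.

For feasible $\tau\ge3$, use $\Gamma\ge0$, $G(1)\le N$ and $\varphi'(t)\ge\theta t$ to obtain
$$P(\tau)-P(1)\ge2\theta\tau(\tau-1)+\nu\log(G/N)-O(N\ell^4).$$
There are two cases.

- If $\tau\ell\le1/4$, then $G/N\ge1-2\tau\ell\ge\exp(-3\tau\ell)$. The right side is at least $\theta\tau(1-O(\ell))>0$.
- If $\tau\ell>1/4$, then (7) and (9) bound the right side below by $N/10-\nu\log(9N)$. This is positive for small $c_0$, since $\dim L\ge3$ implies $N\ge4$.

*Step 5: lifting the cycle.* By Lemma 4, the pairs $(\varepsilon,\zeta)$ with $\zeta\in(e,0,0,0)+K_\varepsilon$ form a smooth manifold. By Lemma 1, the Newton direction in $K_\varepsilon$ is smooth near $(0,\zeta^\pm)$.

The step length is also smooth there. Under Rule A it is constant, by Step 2. Under Rule E, the closed feasible segment varies continuously, and (9) makes $\exp(-p)$ continuous on it. So all global minimizers of $p$ lie near $\tau=1$. Since $P''(1)>0$, the implicit function theorem makes the minimizer unique and smooth.

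Follow each step by the rescaling $(\varepsilon,\zeta)\mapsto(\lambda\varepsilon,D_\lambda^{-1}\zeta)$. By (6), the resulting map exchanges $(0,\zeta^+)$ and $(0,\zeta^-)$. Its second iterate multiplies $\varepsilon$ by $\lambda^2$. Lemma 3 gives an orbit $(\varepsilon_k,\zeta^k)$ with
$$\varepsilon_k=\lambda^k\varepsilon_0>0,\qquad\zeta^k>0,\qquad\zeta^{2k}\to\zeta^+,\qquad\zeta^{2k+1}\to\zeta^-.$$

For $\varepsilon>0$, the map $D_\varepsilon$ carries Newton directions in $K_\varepsilon$ to Newton directions in $K$, and it changes $p$ by a constant. So the points $D_{\varepsilon_k}\zeta^k$ form a run of Algorithm PR on (1). Their even and odd limits are the distinct solutions $(e\pm\xi,0,0,0)$. ∎

These runs use strong centering and steps longer than two. Under Rule A, neither feature is needed.

**Theorem 3** Let $\beta>0$ and $a,\rho,\sigma\in(0,1)$. There are a linear program of the form (1), with three variables, and a point $z^0\in\Omega^0$ with the following property. For every $\gamma>N$, Rule A with $\sigma_k=\sigma$ takes a constant step $\alpha\le1/3$, and $x^k$ has exactly three accumulation points.

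**Proof** Fix $\alpha=\beta\rho^j\le1/3$ with $j\ge0$ an integer. Put $\tau=\alpha\sigma$, $\vartheta=1-\alpha+\tau$ and $D=2-\alpha$. Then $\vartheta<1$ and $\vartheta D>1$.

A *cycle* is a positive scalar sequence $(u_k,v_k)$ of period three such that

$$v_ku_{k+1}+\vartheta u_kv_{k+1}=Du_kv_k+\tau. \tag{10}$$

Its *defect* is the pair
$$X=\sum v_k(u_{k+1}-u_k),\qquad Y=\sum v_k(u_{k-1}-u_k),$$
with sums over one period. Summing (10) gives

$$X+\vartheta Y+\tau\sum u_kv_k=3\tau. \tag{11}$$

We construct cycles whose defects add up to zero.

*First type.* For large $V$, take the pairs $(V,V)$, $(h_1V,h_2/V)$, $(h_3/V,d/V)$, with a fixed $d\in(\tau/(\vartheta D),\tau)$. With $\varepsilon=V^{-2}$, equations (10) read
$$h_1+\varepsilon\vartheta h_2=D+\varepsilon\tau,\qquad\varepsilon h_2h_3+\vartheta dh_1=Dh_1h_2+\tau,\qquad d+\vartheta h_3=\varepsilon Ddh_3+\tau.$$
At $\varepsilon=0$ they have the positive solution
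$$h_1=D,\qquad h_2=(\vartheta Dd-\tau)/D^2,\qquad h_3=(\tau-d)/\vartheta,$$
with nonsingular Jacobian. The implicit function theorem gives cycles for all large $V$. Their defect is continuous in $V$ and equals $V^2(D-1,-1)+O(1)$.

*Second type.* Take $(V,V)$, $(h_2/V,h_1V)$, $(\tau/V,h_3/V)$. At $\varepsilon=0$ the equations are
$$\vartheta h_1=D,\qquad\tau h_1=Dh_1h_2+\tau,\qquad h_3+\vartheta\tau=\tau.$$
Again the solution is positive and nonsingular. The defect is $V^2(-1,D/\vartheta-1)+O(1)$.

*Third type.* Let $\omega=\exp(2\pi\mathrm i/3)$ and $u_k=1+\delta\operatorname{Re}\omega^k$. System (10) is linear in $v$. At $\delta=0$ it has the solution $v_k=1$, and it is nonsingular because $\vartheta>1-\alpha$. Linearizing gives
$$v_k=1-\delta\operatorname{Re}(\chi\omega^k)+O(\delta^2),\qquad\chi=\frac{\omega-(1-\tau)}{\vartheta\omega-(1-\alpha)}.$$
The numerator and denominator have arguments in $[2\pi/3,5\pi/6]$, so $|\arg\chi|\le\pi/6$. The defect is
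$$\tfrac32\delta^2\big(\operatorname{Re}[\bar\chi(1-\omega)],\ \operatorname{Re}[\bar\chi(1-\bar\omega)]\big)+O(\delta^3).$$
Since $\arg(1-\omega)=-\pi/6$, we can fix a small $\delta$ for which the defect is a positive vector $f$.

Take one cycle of each of the first two types, with parameters $V_1,V_2$, and $R$ cycles of the third type. The total defect vanishes when
$$B\begin{pmatrix}V_1^2\\V_2^2\end{pmatrix}=Rf+O(1),\qquad B=\begin{pmatrix}1-D&1\\1&1-D/\vartheta\end{pmatrix},$$
where the $O(1)$ term is a continuous function of $V_1,V_2$. Since $1<D<1+\vartheta$, the matrix $B^{-1}$ has positive entries. For large $R$, Brouwer's theorem gives a solution $(V_1^2,V_2^2)$ within bounded distance of $RB^{-1}f$.

Use all three cyclic shifts of these $R+2$ cycles as the coordinates of vectors $u^k,v^k$. The differences of $u^0,u^1,u^2$ span a plane $L$. Zero total defect means that $v^k\perp L$ for every $k$. By (11), the mean entry of $u^k\circ v^k$ is $1$.

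Choose two coordinates $x_1,x_2$ that parametrize $u^0+L$, and write the others as $b-A_0(x_1,x_2)^T$. Then $L^\perp=\{(A_0^Ty,y)\}$. Consider
$$\min\ x_3\quad\text{s.t.}\quad A_0(x_1,x_2)^T\le b,\ x\ge0.$$
Define $z^k\in\Omega^0$ by taking $x_1,x_2$ and the slacks from $u^k$, and setting $(A_0^Ty,y)=\vartheta^kv^k$ and $x_3=\vartheta^k$. Then $\mu=\vartheta^k$, and (10) says that $(z^{k+1}-z^k)/\alpha$ solves (2).

Each step permutes the complementary products and multiplies them by $\vartheta$. So $p$ changes by $\nu\log\vartheta\le-\nu\alpha(1-\sigma)$, and (3) holds.

Each step also multiplies some positive variable by $O(V_1^{-2})$. For large $R$, every trial step of length at least $\alpha/\rho$ is therefore infeasible. Hence Rule A selects $\alpha$. ∎

## AN EXAMPLE

The starting points above are specially chosen. We now show that the failure can persist under small changes of the starting point.

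**Theorem 4** Apply Rule E with $\gamma=N+\sqrt N$, $N=n+1$, to
$$\min\ x_2+\dots+x_n\quad\text{s.t.}\quad x_1\le2,\ x\ge0.$$
For all large $n$, there is an open set of starting points from which $x_1^k$ does not converge. Its closure contains the central path.

**Proof** Put $\kappa=1-\sigma$. As $N\to\infty$, we have $\kappa\to0$ and $\nu\kappa\to1$. Write $x_1=1+t$ and
$$v=(y,y,x_2,\dots,x_n)/\mu=e+\delta\eta,\qquad e^T\eta=0,\quad\eta_1=\eta_2.$$
We start with $t\ne0$, $\delta\ne0$, and $\eta$ in a small neighborhood of
$$\eta^0=(-0.01,\,-0.01,\,2.02,\,-1,\,-1,\,0,\dots,0).$$
These starting points form an open set. Its closure contains the central path $t=\delta=0$.

Put $\Phi(\delta)=-\sum\log(1+\delta\eta_i)$. Then $\Phi'(\delta)=\delta\psi(\delta)$, where $\psi(\delta)=\sum\eta_i^2/(1+\delta\eta_i)$ is strictly convex. For $\eta$ near $\eta^0$, feasibility gives $|\delta|<1.1$ and $|v_1-1|<0.02$. Also $|\Phi'|<0.8$ on $[-0.1,0.1]$.

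Equation (2) gives $\Delta y=\sigma\mu-y$, $\Delta x_i=\sigma\mu-x_i$ for $i\ge2$, and $\Delta t=-\sigma t/v_1$. Write $\alpha=(1+r)/(1+\kappa r)$ with $r>-1$. A step leaves $\eta$ fixed and gives
$$\delta_+=-r\delta,\qquad t_+=(1-\sigma\alpha/v_1)t,\qquad\mu_+=\sigma\mu/(1+\kappa r).$$
Up to a constant, $p=\nu\log\mu+\Phi(\delta)-\log(1-t^2)$. If $\delta\ne0$, the feasible range of $r$ is bounded, and $p\to\infty$ at its upper end. So a minimizer exists, and it satisfies

$$-\Phi'(\delta_+)\,\delta\,(1+\kappa r)=\nu\kappa+E,\qquad E=\frac{2\sigma^2tt_+}{v_1(1-t_+^2)(1+\kappa r)}. \tag{12}$$

*Neither $\delta$ nor $t$ ever vanishes.* If $\delta_+=0$, then $\alpha=1$, so $|t_+|<0.03$ and $|E|<0.07$. This contradicts (12). If $t_+=0$, then $E=0$, and (12) gives $r>0$ and $|\Phi'(\delta_+)|>0.8$. Hence $r>0.09$ and $\sigma\alpha>1.02>v_1$, which contradicts $t_+=0$.

*The sequence $t_k$ has no nonzero limit.* Otherwise $\alpha_k\to0$, so eventually $r<0$ and $tt_+>0$. The two sides of (12) then have opposite signs.

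*It does not tend to zero.* Suppose that it does. Then $E\to0$, the signs of $\delta_k$ eventually alternate, and
$$|\Phi'(\delta_+)|\,(|\delta|+\kappa|\delta_+|)=\nu\kappa+E.$$
For $E=0$ and either sign of $\delta$, this defines $|\delta_+|$ as a continuous decreasing function of $|\delta|$ on a compact interval. Two such steps give a continuous increasing map $T$.

The successive positive values $d_j$ of $\delta_k$ satisfy $d_{j+1}-T(d_j)\to0$. Therefore $\liminf d_j$ and $\limsup d_j$ are fixed points of $T$. A fixed point $d$ and its one-step image $-d'$ satisfy

$$\psi(-d')\,d'(d+\kappa d')=\psi(d)\,d(d'+\kappa d)=\nu\kappa. \tag{13}$$

Now let $N\to\infty$ and $\|\eta-\eta^0\|\to0$. Equations (13) keep $d$ and $d'$ away from zero, and hence keep both values of $\psi$ bounded. So every limit of solutions of (13) satisfies
$$\psi(d)=\psi(-d')=1/(dd'),$$
with $\psi$ formed from $\eta^0$. This system has at most one positive solution, because raising the common value of the convex function $\psi$ increases both $d$ and $d'$.

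For $\eta^0$, whenever both values are defined,
$$\psi(-d)-\psi(d)=\sum_i\frac{2d(\eta_i^0)^3}{1-d^2(\eta_i^0)^2}>0.$$
Convexity therefore forces $d'<d$ in the limit system. Put $r=d/d'>1$ and $h=0.01d'$. Two steps of the limiting cycle multiply $t$ by
$$\Big(1-\frac{1+r}{1+h}\Big)\Big(1-\frac{1+1/r}{1-rh}\Big)=1+\frac{h(r+1)(r^2-1)}{r(1+h)(1-rh)}>1.$$

For large $N$ and $\eta$ near $\eta^0$, all solutions of (13) are close to this limiting pair. So eventually $|t_{k+2}|>|t_k|>0$. This contradicts $t_k\to0$. ∎

We close with three comments.

1. Liang et al. use $\gamma=N+10$, $\beta=2$ and $a=\rho=\sigma_0=1/2$, and they reduce $\sigma$ only after a step of length at least one. No such step occurs in Theorem 3. Hence the conclusion of their convergence theorem cannot be strengthened to convergence of the sequence, even for their implementation.

2. Theorems 1 and 2 use only $h^TMh\ge0$, so they hold for all strictly feasible monotone linear complementarity problems.

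3. We claim an open set of bad starting points only in Theorem 4, and we have not computed $c_0$ or the threshold for $N$. For Rule E, the general case $\dim S\in\{1,2\}$ remains open, as do weights with $\gamma-N$ proportional to $N$.
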